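\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}{\mathsf{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\sw}{\sigma^{\mathbf{w}}}
\newcommand{\sbias}{\sigma^{\mathbf{b}}}
\newcommand{\sH}{\sigma^{\mathbf{H}}}
\newcommand{\mom}[1]{\llbracket #1\rrbracket_{p}}
\newcommand{\step}[1]{\lfloor #1/\epsilon\rfloor}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Mean Field Limit\\of Multilayer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
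\maketitle

\begin{abstract}
Nguyen and Pham proved that the stochastic training of a wide multilayer
network is tracked by a system of ODEs on a fixed probability space, the
\emph{mean field limit}. We give a short, self-contained proof of their
theorem in its full generality: any depth, Hilbert-space-valued weights,
sub-Gaussian initialization and weakly dependent sampling of neurons.
The mean field trajectory, evaluated at the sampled neurons, solves the
network's equations up to small residuals, and a stability estimate that
uses only the tails of this trajectory closes a single Gronwall argument.

The proof also gives a stronger statement. The largest width disappears
from the bound, and the previously unspecified rate exponent can be any
number below $1/4$. An example shows that under the same hypotheses it
cannot exceed $0.2505$.
\end{abstract}

\tableofcontents

\section{Introduction}

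Under the mean field (MF) scaling, the weights of a neural network keep
moving nonlinearly as its widths grow, and training is described by a
limit that does not depend on the widths. For two layers this limit is a
flow of probability measures \cite{MMN,CB}. For arbitrary depth, Nguyen
and Pham \cite{NP} describe it by attaching a probability space to each
layer and treating the neurons as samples from these spaces. Their
results on degeneracy and global convergence are proved for the limit,
and they reach finite networks through one approximation theorem. That
theorem is our subject.

\subsection{The approximation theorem: a brief overview}

Let $\bW$ be an $L$-layer network trained by stochastic gradient descent
(SGD) with learning rate $\epsilon$. Let $W$ be its MF limit, and let
$\mathscr{D}_T(W,\bW)$ be the root-mean-square distance between their
weight trajectories up to time $T$. Write $n$ and $n_{\max}$ for the
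smallest and largest hidden widths. The main theorem of
\cite[Section 4.2]{NP} provides exponents $c_1\in(0,1/2)$ and
$c_2\in(0,1/52)$, independent of $T$ and $L$, such that
\begin{equation}\label{eq:NP}
\Prob\Big(\mathscr{D}_T(W,\bW)\ge K(n^{-c_1}+\epsilon^{c_1})
\sqrt{\log(n_{\max}^2/\delta+e)}\Big)
\le 2\delta+KLn_{\max}\exp(-Kn^{c_2})
\end{equation}
for every $\delta>0$, once $n$ and $1/\epsilon$ exceed thresholds
depending on $T,L,c_1,c_2$. In this display $K$ stands for unspecified
positive constants.

\subsection{Unbounded weights: the difficulty and our contributions}

The update map is not uniformly Lipschitz, because the backward pass
multiplies errors by unbounded weights. The proof in \cite{NP} deals with
this by truncating the initialization. It also places a continuous-time
particle system between $\bW$ and $W$. It therefore works with three
dynamics and a truncated copy of each, and it compares them in pairs.

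We compare $\bW$ with $W$ directly. The reason this is possible is that
only one product in the backward pass escapes the Cauchy--Schwarz
inequality, and the unbounded factor in that product can be taken from
$W$ alone. No tail bound on the trained network is then needed. Likewise,
every sum that has to concentrate is evaluated along the deterministic
trajectory $W$. Our contributions are as follows.

\begin{itemize}
\item \textbf{(Section \ref{sec:framework})} We write the framework of
\cite{NP} in a notation in which the network and its limit obey the same
equations, so that each estimate is proved once.
\item \textbf{(Section \ref{sec:main})} We prove \eqref{eq:NP}, without
$n_{\max}$, for all positive exponents with $4c_1+3c_2<1$. The problem
of finding explicit exponents was raised in \cite[Section 4.2]{NP}. The
proof consists of three short lemmas and one application of Gronwall's
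inequality.
\item \textbf{(Section \ref{sec:discussion})} As a complement, we show
that \eqref{eq:NP} is false in general for $c_1>0.2505$.
\end{itemize}

Section \ref{sec:discussion} also reviews related work and identifies the
ideas we borrow, chiefly from \cite{NP} and from Bolley, Ca\~nizo and
Carrillo \cite{BCC}. No result of these papers is invoked. For
completeness, the appendices prove the one martingale inequality we use
and the well-posedness of the MF ODEs.

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$ and $u_+=\max(u,0)$. All Hilbert spaces are
separable, with norm $|\cdot|$, and all maps are measurable. From now on
$K\ge1$ is the fixed constant in the assumptions. The letter $\kappa$
denotes a constant that depends only on $K,L,T$ and may vary between
occurrences, and $a\lesssim b$ means $a\le\kappa b$. The symbols $\Prob$
and $\E$ refer to the sampling of neurons and data, and
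$\mom{X}=\E[|X|^p]^{1/p}$. We use Markov's inequality in the form
\begin{equation}\label{eq:markov}
\Prob\big(|X|>e\mom{X}\big)\le e^{-p}.
\end{equation}

\section{The Framework}\label{sec:framework}

The model and the hypotheses are those of \cite{NP}.

\subsection{Forward and backward passes on a neuronal ensemble}

A \emph{neuronal ensemble} is a product probability space
$(\Omega,P)=\prod_{i=1}^L(\Omega_i,P_i)$ with $\Omega_L=\{1\}$. A point
$\omega=(\omega_1,\dots,\omega_L)$ selects one neuron in each layer. We
regard every quantity as a function on $\Omega$, even when it depends on
only one or two coordinates. Let $\av_i$ denote integration in
$\omega_i$ and $\av$ integration in all coordinates. Let $\|\cdot\|_p$
be the $L^p(P)$ norm, and $\|\cdot\|=\|\cdot\|_2$.

A \emph{parameter} is a tuple $V=(w_1,w_2,b_2,\dots,w_L,b_L)$ of
square-integrable functions $w_1(\omega_1)$,
$w_i(\omega_{i-1},\omega_i)$ and $b_i(\omega_i)$, each with values in
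its own Hilbert space. We view $V$ as one function with values in the
direct sum of these spaces. The \emph{pass} of $V$ on a data point
$z=(x,y)$ is defined by the following equations, for $2\le i\le L$:
\begin{equation}\label{eq:pass}
\begin{aligned}
H_1&=\phi_1(w_1,x), &
H_i&=\av_{i-1}\,\phi_i(w_i,b_i,H_{i-1}),\\
\Delta_L&=\sH_L\big(y,\phi_{L+1}(H_L),H_L\big),\qquad &
\Delta_{i-1}&=\av_i\,\sH_{i-1}(U_i),\\
G_1^w&=\sw_1(\Delta_1,w_1,x), &
G_i^w&=\sw_i(U_i),\qquad G_i^b=\av_{i-1}\,\sbias_i(U_i).
\end{aligned}
\end{equation}
Here $U_i=(\Delta_i,w_i,b_i,H_i,H_{i-1})$, and the maps $\phi$ and
$\sigma$ are given and take values in Hilbert spaces. The pre-activation
$H_i$ and the backward signal $\Delta_i$ depend on $\omega_i$ only. The
update $G=G(z,V)=(G_1^w,G_2^w,G_2^b,\dots,G_L^w,G_L^b)$ has the same
form as $V$. (In \cite{NP}, $\Delta_i,G_i^w,G_i^b$ are called
$\Delta_i^H,\Delta_i^w,\Delta_i^b$.)

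\subsection{Neural network and mean field limit}

Let $\mathcal{P}$ be the law of the data. Let $\xi(t)$ be the operator
that multiplies each component of a parameter by its own real learning
rate schedule.

The \emph{neural network} of widths $n_1,\dots,n_L$, with $n_L=1$, lives
on the ensemble $J=\prod_i[n_i]$ with the uniform measure. We use the
symbols $\av_i$, $\av$, $\|\cdot\|$ and $G$ on $J$ as well; the argument
shows which ensemble is meant. Given i.i.d.\ data $z(k)\sim\mathcal{P}$,
the network evolves by
\begin{equation}\label{eq:sgd}
\bW(k+1)=\bW(k)-\epsilon\,\xi(k\epsilon)\,G\big(z(k),\bW(k)\big).
\end{equation}

The \emph{MF limit} lives on a general ensemble $(\Omega,P)$. It is a
family of parameters with $\|\sup_{t\le T}|W(t)|\|<\infty$ that solves
the MF ODEs
\begin{equation}\label{eq:mf}
W(t)=W(0)-\int_0^t\!\!\int\xi(s)\,G\big(z,W(s)\big)\,\mathcal{P}(dz)\,ds,
\qquad t\le T.
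\end{equation}

\subsection{Preliminaries}

\begin{assumption}[Schedules]\label{as:xi}
Each learning rate schedule is $K$-bounded and $K$-Lipschitz.
\end{assumption}

\begin{assumption}[Forward and backward maps]\label{as:maps}
For $\mathcal{P}$-almost every $(x,y)$, the maps $\phi_1(\cdot,x)$,
$\phi_{L+1}$, $\sH_L(y,\cdot,\cdot)$ and $\sw_1(\cdot,\cdot,x)$ are
$K$-Lipschitz in each argument, $|\sH_L(y,\cdot,\cdot)|\le K$, and
$|\sw_1(\Delta,w,x)|\le K(1+|\Delta|)$. For $2\le i\le L$,
$\sigma\in\{\sw_i,\sbias_i\}$ and $u=(\Delta,w,b,g,h)$, we have the
growth bounds
\begin{gather*}
|\phi_i(w,b,h)|\le K(1+|w|+|b|),\qquad |\sigma(u)|\le K(1+|\Delta|),\\
|\sH_{i-1}(u)|\le K(1+|\Delta|)(1+|w|+|b|).
\end{gather*}
With $\alpha=1+|w|+|w'|+|b|+|b'|$ and $\beta=1+|\Delta|+|\Delta'|$, we
also have the perturbation bounds
\begin{align*}
|\phi_i(w,b,h)-\phi_i(w',b',h')|
&\le K\big(|w-w'|+|b-b'|+\alpha|h-h'|\big),\\
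|\sigma(u)-\sigma(u')|
&\le K\big(|\Delta-\Delta'|+|w-w'|+|b-b'|+|g-g'|+\beta|h-h'|\big),\\
|\sH_{i-1}(u)-\sH_{i-1}(u')|
&\le K\alpha|\Delta-\Delta'|+K\beta\big(|w-w'|+|b-b'|\big)\\
&\quad+K\alpha\beta\big(|g-g'|+|h-h'|\big).
\end{align*}
\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
Each component $f$ of $W(0)$ satisfies $\|f\|_p\le K\sqrt p$ for all
$p\ge1$.
\end{assumption}

We discard the exceptional data points in Assumption \ref{as:maps}.
Relations between functions on $\Omega$ are understood outside a
$P$-null set that does not depend on $t$ or $z$.

The approximation theorem presupposes the following fact from
\cite[Section 3]{NP}. Appendix \ref{app:wellposed} derives it from the
lemmas that prove the main theorem.

\begin{prop}\label{prop:wellposed}
Under Assumptions \ref{as:xi}--\ref{as:init}, equation \eqref{eq:mf} has
a unique solution for every $T$.
\end{prop}

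\section{Main Result: Tracking the Network by Its MF Limit}\label{sec:main}

\subsection{The Coupling Procedure}

Each neuron $j_i\in[n_i]$ receives a random label
$C_i(j_i)\in\Omega_i$. Put $n=\min_{i<L}n_i$.\footnote{If $L=1$, read
$n=\infty$. Nothing is sampled, and the variable $S$ in the proof below
is zero.}

\begin{assumption}[Sampling]\label{as:sampling}
Each $C_i(j_i)$ has law $P_i$. The $L$ layers of labels and the data
sequence are mutually independent. Within a layer the labels are
$\eta$-independent with $\eta=n^{-0.501}$: for every $k\in[n_i]$ and
every Hilbert-space-valued $F$ with $|F|\le1$,
\[
\Big|\E\big[F(C_i(k))\mid C_i(1),\dots,C_i(k-1)\big]-\int F\,dP_i\Big|
\le\eta\quad\text{almost surely.}
\]
\end{assumption}

The tolerances in \cite{NP} are the numbers $n_i^{-0.501}\le\eta$, so the
hypothesis made there implies this one. For a function $f$ on $\Omega$,
define its \emph{sample}, a random function on $J$, by
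\[
\bar f(j)=f\big(C_1(j_1),\dots,C_L(j_L)\big).
\]
For each $j$ the argument on the right has law $P$. In particular the
labels almost surely avoid any given $P$-null set, and
$\mom{\bar f(j)}=\|f\|_p$.

The network is coupled to the MF limit by setting $\bW(0)=\bar W(0)$. In
the language of \cite{NP}, $(\Omega,P,W(0))$ is a \emph{neuronal
embedding} of the law of $\bW(0)$. The distance $\mathscr{D}_T(W,\bW)$ is
the maximum of $\|\sup_{t\le T}|\mathbf{f}(\step{t})-\bar f(t)|\|$ over
the pairs $(\mathbf{f},f)$ of corresponding components of $\bW$ and $W$.
Thus $\mathscr{D}_T(W,\bW)\le D(T)$, where
\[
D(t)=\Big\|\sup_{s\le t}\big|\bW(\step{s})-\bar W(s)\big|\Big\|.
\]

\subsection{Main Theorem}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:xi}--\ref{as:sampling} hold, and let $c_1,c_2>0$
satisfy $4c_1+3c_2<1$. For every $T\ge0$ there is
$\gamma^*=\gamma^*(K,L,T,c_1,c_2)\in(0,1)$ such that, whenever
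$\max(1/n,\epsilon)\le\gamma^*$,
\[
\Prob\Big(\mathscr{D}_T(W,\bW)\ge(n^{-c_1}+\epsilon^{c_1})
\sqrt{\log(1/\delta+e)}\Big)\le\delta+\exp(-n^{c_2})
\qquad\text{for all }\delta>0.
\]
\end{thm}

The choice $c_1=1/5$ and $c_2=1/60$, for instance, gives \eqref{eq:NP}.

\subsection{Proof of Theorem \ref{thm:main}}

We state three lemmas, deduce the theorem, and prove the lemmas in
Section \ref{sec:lemmas}. The first two are deterministic and hold on
any ensemble under Assumptions \ref{as:xi} and \ref{as:maps}.

Call a family of parameters $(V(t))_{t\le T}$ a \emph{trajectory} if
$\|\sup_t|V(t)|\|<\infty$ and
\begin{equation}\label{eq:traj}
V(t)=V(0)-\int_0^t\!\!\int\xi(\tau_s)\,G\big(z,V(\tau_s)\big)\,\mu_s(dz)\,ds
\end{equation}
for some times $\tau_s\in[0,s]$ and probability measures $\mu_s$. The MF
limit is a trajectory. So is the linear interpolation of SGD, with
$\tau_s=\epsilon\step{s}$ and $\mu_s$ the point mass at $z(\step{s})$.

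\begin{lem}[Envelope]\label{lem:envelope}
Let $A=1+|V(0)|$ and suppose $\|A\|\le M$. There is a function $\Lambda$
with $\|\Lambda\|_p\lesssim\|A\|_p$ for all $p\ge2$, such that along
every trajectory starting from $V(0)$, the pass of $V(t)$ on $z$
satisfies
\[
1+|V(t)|+\max_i|\Delta_i|+|G|\le\Lambda
\qquad\text{for all }t\le T\text{ and all }z.
\]
The implied constant may also depend on $M$.
\end{lem}

An \emph{approximate pass} of a parameter $V'$ on $z$ is a collection
$(H_i',\Delta_i',G')$, with the same dependence on coordinates as a pass,
that satisfies \eqref{eq:pass} for $V'$ up to an additive residual in
each of the $3(L-1)$ equations containing an average. Its \emph{defect}
is the sum of the norms $\|\cdot\|$ of these residuals.

\begin{lem}[Stability]\label{lem:stability}
Let $(H_i',\Delta_i',G')$ be an approximate pass of $V'$ on $z$ with
defect $r$, and suppose $1+|V'|+\max_i|\Delta_i'|\le\Lambda$ with
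$\|\Lambda\|\le M$. Then for every parameter $V$ with $\|V\|\le M$ and
every $B\ge1$,
\[
\|G(z,V)-G'\|\lesssim B\big(\|V-V'\|+r\big)+\|(\Lambda-B)_+\|.
\]
The implied constant may also depend on $M$.
\end{lem}

Note that only an $L^2$ bound is asked of $V$, and that $B$ appears to
the first power at every depth.

Sampling commutes with pointwise operations but not with averages. The
discrepancy is
\[
\mathcal{R}_if=\overline{\av_if}-\av_i\bar f .
\]

\begin{lem}[Sampling]\label{lem:sampling}
Under Assumption \ref{as:sampling}, let $p\ge2$ and let $f$ be a
Hilbert-space-valued function on $\Omega$ with $\|f\|_{501p}<\infty$.
Then for every $i\in[L]$,
\[
\mom{\,\|\mathcal{R}_if\|\,}+\mom{\av\bar f-\av f}
\lesssim\sqrt{p/n}\;\|f\|_{501p}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\gamma=\max(1/n,\epsilon)$, which we may assume is at most $1/e$.
Let $\Lambda$ be the envelope of $W$ from Lemma \ref{lem:envelope}. By
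Assumption \ref{as:init}, $\|\Lambda\|_p\lesssim\sqrt p$ for $p\ge2$.
Set $B=e\|\Lambda\|_{2\log(1/\gamma)}$. Markov's inequality gives
$P(\Lambda>B)\le\gamma^2$, so
\begin{equation}\label{eq:cutoff}
1\le B\lesssim\sqrt{\log(1/\gamma)},\qquad
\|(\Lambda-B)_+\|\le\|\Lambda\|_4\,P(\Lambda>B)^{1/4}\lesssim\sqrt\gamma .
\end{equation}
Write $\Gamma(s,z)=G(z,W(s))$ and $z_s=z(\step{s})$.

\paragraph*{Step 1: Fluctuations along the MF limit.}
The sample of the pass of $W(s)$ on $z$ is an approximate pass of
$\bar W(s)$, with update $\bar\Gamma(s,z)$. Its residuals are
\[
\mathcal{R}_{i-1}\big[\phi_i(w_i,b_i,H_{i-1})\big],\qquad
\mathcal{R}_i\big[\sH_{i-1}(U_i)\big],\qquad
\mathcal{R}_{i-1}\big[\sbias_i(U_i)\big].
\]
For fixed $(s,z)$, the functions in brackets are deterministic, and the
growth bounds show that they are at most $\kappa\Lambda^2$ in norm. Since
$\|\Lambda^2\|_{501p}\lesssim p$, Lemma \ref{lem:sampling} shows that the
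defect $r(s,z)$ satisfies $\mom{r(s,z)}\lesssim p^{3/2}n^{-1/2}$. Define
\[
R=\int_0^Tr(s,z_s)\,ds,\qquad
S=R+\sum_{a\in\{0,B\}}\Big|\,\|(\bar\Lambda-a)_+\|^2-\|(\Lambda-a)_+\|^2\Big| .
\]
We bound $R$ by Minkowski's inequality, using that $z_s$ is independent
of the labels, and the other two terms by Lemma \ref{lem:sampling} with
$f=(\Lambda-a)_+^2$. This gives
\begin{equation}\label{eq:S}
\mom{S}\lesssim p^{3/2}n^{-1/2},\qquad p\ge2.
\end{equation}

The fluctuation due to the data is
\[
N=\Big\|\max_{k\le T/\epsilon}\Big|\sum_{l<k}Y_l\Big|\Big\|,\qquad
Y_l=\int_{l\epsilon}^{(l+1)\epsilon}\xi(s)
\Big(\bar\Gamma(s,z(l))-\int\bar\Gamma(s,z)\,\mathcal{P}(dz)\Big)ds .
\]
Given the labels, the $Y_l$ are independent and centered, and
$|Y_l|\le2K\epsilon\bar\Lambda$. Apply the martingale moment inequality
(Lemma \ref{lem:martingale}) at each $j\in J$, and average over $j$ using
$\|\cdot\|\le\|\cdot\|_p$. We obtain
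\begin{equation}\label{eq:N}
\mom{N}\lesssim\sqrt{p/\epsilon}\cdot\epsilon\|\Lambda\|_p
\lesssim p\sqrt\epsilon,\qquad p\ge2.
\end{equation}

\paragraph*{Step 2: Gronwall's inequality.}
In this step we work on the event $\{S\le1\}$, where
$\|\bar\Lambda\|\lesssim1$. Since $1+|\bW(0)|\le\bar\Lambda$, Lemma
\ref{lem:envelope} on $J$ gives
$\|\max_{k\le T/\epsilon}|\bW(k)|\|\lesssim1$. In particular
$D(T)\lesssim1$.

Subtracting the sample of \eqref{eq:mf} from \eqref{eq:sgd}, we get for
$k\le T/\epsilon$
\[
\bW(k)-\bar W(k\epsilon)=-\int_0^{k\epsilon}
\Big(\xi(\epsilon\step{s})\,G\big(z_s,\bW(\step{s})\big)
-\xi(s)\,\bar\Gamma(s,z_s)\Big)ds-\sum_{l<k}Y_l .
\]
Apply Lemma \ref{lem:stability} on $J$ with $V=\bW(\step{s})$,
$V'=\bar W(s)$ and envelope $\bar\Lambda$. Together with Assumption
\ref{as:xi}, it bounds the norm $\|\cdot\|$ of the integrand by
\[
\kappa\Big(B\big(D(s)+r(s,z_s)\big)+\|(\bar\Lambda-B)_+\|+\epsilon\Big).
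\]
Between consecutive grid times, $\bar W$ moves by at most
$K\epsilon\bar\Lambda$. Taking first the supremum over time and then the
norm, we find by Minkowski's inequality that
\[
D(t)\lesssim B\int_0^tD(s)\,ds+BR+\|(\bar\Lambda-B)_+\|+\epsilon+N,
\qquad t\le T.
\]
Gronwall's inequality yields
\begin{equation}\label{eq:gronwall}
D(T)\le e^{\kappa B}\big(R+\|(\bar\Lambda-B)_+\|+\epsilon+N\big).
\end{equation}
Here $R\le\sqrt S$ and $\epsilon\le\sqrt\gamma$, while
$\|(\bar\Lambda-B)_+\|^2\le S+\kappa\gamma$ by \eqref{eq:cutoff}. If
$N\le1$ then $N\le\sqrt N$, and if $N>1$ then
$D(T)\lesssim1\le\sqrt N$. In both cases,
\begin{equation}\label{eq:final}
D(T)\le e^{\kappa B}\sqrt{S+N+\gamma}\qquad\text{on }\{S\le1\}.
\end{equation}

\paragraph*{Step 3: Concluding.}
Let $\ell=\log(1/\delta+e)\ge1$, and take $\gamma$ so small that
$n^{c_2}\ge2$. Apply \eqref{eq:markov} to \eqref{eq:S} with $p=n^{c_2}$
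and to \eqref{eq:N} with $p=2\ell$. Outside an event of probability at
most $\exp(-n^{c_2})+\delta$,
\[
S\lesssim\gamma^{(1-3c_2)/2},\qquad N\lesssim\ell\sqrt\gamma .
\]
For small $\gamma$ the first bound implies $S\le1$. Then
\eqref{eq:final} and \eqref{eq:cutoff} give
\[
D(T)\le e^{\kappa\sqrt{\log(1/\gamma)}}\,\gamma^{(1-3c_2)/4}\sqrt\ell .
\]
Since $c_1<(1-3c_2)/4$, the right side is less than
$\gamma^{c_1}\sqrt\ell\le(n^{-c_1}+\epsilon^{c_1})\sqrt\ell$ once
$\gamma$ is below a threshold depending only on $K,L,T,c_1,c_2$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:envelope}, \ref{lem:stability}
and \ref{lem:sampling}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:envelope}]
Let $a_i=\av[A^2\mid\omega_i]^{1/2}\ge1$. By Jensen's inequality,
$\|a_i\|_p\le\|A\|_p$ for $p\ge2$. We show by descending induction on $i$
that $|\Delta_i|\lesssim a_i$ for all $t$ and $z$. For $i=L$ this holds
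because $|\sH_L|\le K$. Suppose it holds for $i$. The growth bounds and
\eqref{eq:traj} then give
\[
|G_i^w|+|G_i^b|\lesssim a_i,\qquad 1+|w_i(t)|+|b_i(t)|\lesssim A+a_i,
\]
where the bias terms are absent if $i=1$. For $i\ge2$, the function
$\sH_{i-1}(U_i)$ depends only on $(\omega_{i-1},\omega_i)$, so its growth
bound and the Cauchy--Schwarz inequality give
\[
|\Delta_{i-1}|\lesssim\av\big[a_i(A+a_i)\mid\omega_{i-1}\big]
\le Ma_{i-1}+M^2\lesssim a_{i-1}.
\]
This completes the induction. We take
$\Lambda=\kappa(A+a_1+\dots+a_L)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Let $(H_i,\Delta_i,G)$ be the pass of $V$ on $z$, and put
\begin{gather*}
v=|V-V'|,\qquad h_i=|H_i-H_i'|,\qquad d_i=|\Delta_i-\Delta_i'|,\\
\rho=\|v\|+r,\qquad\theta=B\rho+\|(\Lambda-B)_+\| .
\end{gather*}
Each $\av_i$ is a contraction for $\|\cdot\|$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
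\|\av_i[fg]\|\le\|f\|\,\|g\|\qquad
\text{if $g$ depends only on $\omega_i$.}
\end{equation}

\paragraph*{Forward pass.}
We have $h_1\le Kv$. For $i\ge2$, the perturbation bound for $\phi_i$ and
\eqref{eq:CS} give
\[
\|h_i\|\lesssim\big\|\av_{i-1}\big[v+(|V|+\Lambda)h_{i-1}\big]\big\|+r
\lesssim\rho+\|h_{i-1}\| .
\]
Hence $\|h_i\|\lesssim\rho$ for all $i$, and so
$\|d_L\|\lesssim\|h_L\|\lesssim\rho$.

\paragraph*{Backward pass.}
We move from $U_i$ to $U_i'$ in three stages: first we change
$\Delta_i$, then $(w_i,b_i)$, then $(H_i,H_{i-1})$. In the last stage the
remaining arguments are already those of $U_i'$, and we use the smaller
of the perturbation bound and twice the growth bound. Thus
\[
|\sH_{i-1}(U_i)-\sH_{i-1}(U_i')|\lesssim
(1+|V|)\,d_i+(1+|\Delta_i'|)\big(v+\Lambda\min(1,h_i+h_{i-1})\big).
\]
For any $h\ge0$,
\begin{equation}\label{eq:split}
\Lambda\min(1,h)\le Bh+(\Lambda-B)_+ .
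\end{equation}
Now apply $\av_i$, and use \eqref{eq:CS} with $g=d_i$ and with
$g=1+|\Delta_i'|$. Adding the residual, we get
$\|d_{i-1}\|\lesssim\|d_i\|+\theta$. Hence $\|d_i\|\lesssim\theta$ for
all $i$.

\paragraph*{Updates.}
The first components of $G$ and $G'$ differ by at most $K(d_1+v)$. For
$i\ge2$ and $\sigma\in\{\sw_i,\sbias_i\}$, changing $\Delta_i$ first
gives
\[
|\sigma(U_i)-\sigma(U_i')|\lesssim d_i+v+h_i+(1+|\Delta_i'|)\,h_{i-1}.
\]
The two factors in the last term depend on different coordinates, so its
norm is at most $M\|h_{i-1}\|$. Adding the residuals of the bias
equations, we conclude that $\|G-G'\|\lesssim\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sampling}]
Since $\mathcal{R}_L=0$, let $i<L$. First take a deterministic function
$F$ on $\Omega_i$ with $s=\|F\|_{501p}\in(0,\infty)$. Put
$X_k=F(C_i(k))$ and $m_k=\E[X_k\mid C_i(1),\dots,C_i(k-1)]$. The
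variables $X_k-m_k$ are martingale differences, so by Lemma
\ref{lem:martingale} their average over $k\in[n_i]$ has norm
$\mom{\cdot}$ at most $4s\sqrt{p/n}$.

To bound $m_k-\int F\,dP_i$, split $F$ according to whether $|F|$ exceeds
$\lambda=sn^{0.001}$. Assumption \ref{as:sampling} applies to the part
bounded by $\lambda$, and the other part is at most
$|F|^{501}/\lambda^{500}$ in norm. Therefore
\[
\mom{m_k-\textstyle\int F\,dP_i}
\le\eta\lambda+2s^{501}\lambda^{-500}=3sn^{-1/2}.
\]
Together these bounds give
\begin{equation}\label{eq:onelayer}
\E\Big|\frac1{n_i}\sum_{k=1}^{n_i}F(C_i(k))-\int F\,dP_i\Big|^p
\le\big(7\sqrt{p/n}\big)^p\,\|F\|_{501p}^p ,
\end{equation}
which is also trivially true if $s=0$.

Now fix $j\in J$ and condition on the labels outside layer $i$. Apply
\eqref{eq:onelayer} to the function $F$ obtained from $f$ by freezing
$\omega_l=C_l(j_l)$ for $l\ne i$. Jensen's inequality gives
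$\E\|F\|_{501p}^p\le\|f\|_{501p}^p$, so
$\mom{\mathcal{R}_if(j)}\le7\sqrt{p/n}\,\|f\|_{501p}$. Averaging over $j$
and using $\|\cdot\|\le\|\cdot\|_p$ bounds the first term in the lemma.
The bound on the second follows from the telescoping identity
\[
\av f-\av\bar f=\sum_{i=1}^L\av\,\mathcal{R}_i(\av_{i-1}\cdots\av_1f),
\]
because each $\av_l$ is a contraction for $\|\cdot\|_{501p}$.
\end{proof}

\section{Further discussions}\label{sec:discussion}

\subsection{Comparison with the original proof}

The proof in \cite[Sections 4.3--4.4 and Appendices A--C]{NP} is the only
earlier one we know in this generality. It has three main propositions:
particles against the MF limit, SGD against particles, and truncated
against untruncated initializations. The forward and backward error
recursions are carried out separately for the first two, and once more
for the Lipschitz estimate behind the third. Here they are carried out
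once, in Lemma \ref{lem:stability}. That lemma allows residuals, so the
sampling error needs no recursion of its own. It asks for no tail bound
on $V$, so nothing has to be truncated. Since the data noise is evaluated
along $W$, there is no particle system. Since we integrate moment bounds
over neurons and times, there are no union bounds over either, and no
estimate on the time regularity of the updates.

Three ingredients come from \cite{NP}. Lemma \ref{lem:envelope} is a
pointwise version of their a priori estimate by descending induction on
the layers. They split an $\eta$-independent sum into a martingale and a
truncated bias, as we do in Lemma \ref{lem:sampling}. They also balance a
Gronwall factor $e^{\kappa B}$ against a Gaussian tail in $B$.

\subsection{Related methods}

Comparing particles with samples of their limit is the classical coupling
method \cite{Sz}. Bolley, Ca\~nizo and Carrillo \cite[Section 2]{BCC}
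extend it to locally Lipschitz forces in swarming models. They change one
argument at a time, so that the unbounded factor is evaluated on the
limit process and multiplies a bounded increment, and they then cut off
that factor. Inequality \eqref{eq:split} is this device. What we add is
its use inside the backward recursion, where \eqref{eq:CS} keeps the
cutoff from compounding across layers. Chizat \cite{Ch} likewise treats
the forward and backward passes of a residual network as Monte Carlo
approximations of their limits, over a fixed number of gradient steps.

Other formulations of the multilayer limit appear in \cite{Ng,AOY,SS}.
Sharper conclusions are known under stronger hypotheses. For bounded
initial weights, \cite[Section 4.2]{NP} reports the exponent $1/2$. For
continuous-time training of smoother fully-connected networks with
i.i.d.\ labels, \cite{PN} identifies the fluctuation of order
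$n^{-1/2}$.

\subsection{The rate exponent}

The restriction $c_1<1/4$ is nearly forced by the hypotheses, because the
bound must hold for all $\delta$ at once and the labels may be dependent.
The following is proved in Appendix \ref{app:sharp}.

\begin{prop}\label{prop:sharp}
There is a two-layer model satisfying Assumptions
\ref{as:xi}--\ref{as:sampling} with the following property. For any
$c_1>0.2505$, any $c_2>0$ and any values of the constants in
\eqref{eq:NP}, that inequality fails for all large $n$, with $T=1$,
$\epsilon=1/n$ and a suitable $\delta=\delta(n)$.
\end{prop}

\begin{rem}
At a fixed confidence level, our proof gives every exponent below $1/2$.
Indeed, \eqref{eq:cutoff}--\eqref{eq:N} show that each of the four terms
in \eqref{eq:gronwall} has second moment at most $\kappa\gamma$, and that
$\Prob(S>1)\le\E S^2\lesssim\gamma$. Hence, for
$\gamma=\max(1/n,\epsilon)\le1/e$,
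\[
\E\big[\min(1,\mathscr{D}_T(W,\bW))^2\big]
\le\gamma\,e^{\kappa\sqrt{\log(1/\gamma)}} .
\]
\end{rem}

\appendix

\section{Useful tools}

The following inequality is standard. See Rio \cite{Rio} for real
martingales and Pinelis \cite{Pin} for the underlying smoothness argument
in Banach spaces.

\begin{lem}\label{lem:martingale}
Let $Y_1,\dots,Y_m$ be martingale differences in a Hilbert space. For
$p\ge2$,
\[
\E\Big[\max_{k\le m}|Y_1+\dots+Y_k|^p\Big]^{1/p}
\le2\sqrt{pm}\,\max_k\mom{Y_k}.
\]
\end{lem}

\begin{proof}
Let $X,Y\in L^p$ satisfy $\E[Y\mid X]=0$. We claim that
$\mom{X+Y}^2\le\mom{X}^2+(p-1)\mom{Y}^2$. We may assume $\mom{X}>0$. The
convex function $\psi(s)=\E|X+sY|^p$ has $\psi'(0)=0$, so it is positive.
By H\"older's inequality,
\[
\psi''(s)\le p(p-1)\,\E\big[|X+sY|^{p-2}|Y|^2\big]
\le p(p-1)\,\psi(s)^{1-2/p}\mom{Y}^2 .
\]
Hence $(\psi^{2/p})''\le\frac2p\psi^{2/p-1}\psi''\le2(p-1)\mom{Y}^2$, and
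integrating twice proves the claim. Apply the claim to the successive
partial sums, and finish with Doob's maximal inequality, whose constant
is $p/(p-1)\le2$.
\end{proof}

\section{Remaining proofs}

\subsection{Proof of Proposition \ref{prop:wellposed}}\label{app:wellposed}

\begin{proof}
For $m\ge3$, let $V^m$ be the Euler scheme started at $W(0)$, that is,
the trajectory \eqref{eq:traj} with $\tau_s=\tau_s^m=\lfloor ms\rfloor/m$
and $\mu_s=\mathcal{P}$. Each step is well defined, because Lemma
\ref{lem:envelope} with $T=0$ bounds $G(z,V)$ by a square-integrable
function uniformly in $z$. Let $V^\infty$ denote any solution of
\eqref{eq:mf}, if there is one.

All these trajectories share one envelope $\Lambda$, so they are
$K\Lambda$-Lipschitz in time. Choose $B$ as in \eqref{eq:cutoff} with
$\gamma=1/m$. For $m\le m'\le\infty$, put
$u(t)=\|\sup_{s\le t}|V^m(s)-V^{m'}(s)|\|$. Lemma \ref{lem:stability}
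with $r=0$ gives
\[
u(t)\lesssim B\int_0^tu(s)\,ds+\frac Bm+m^{-1/2},
\qquad\text{so}\qquad u(T)\le e^{\kappa\sqrt{\log m}}\,m^{-1/2}\to0 .
\]
Thus $(V^m)$ converges to some $W$ in the complete norm
$\|\sup_{t\le T}|\cdot|\|$, and every solution equals $W$.

Finally, apply Lemma \ref{lem:stability} with $V=W(s)$ and
$V'=V^m(\tau^m_s)$. Letting $m\to\infty$ and then $B\to\infty$ shows that
$\|G(z,W(s))-G(z,V^m(\tau_s^m))\|\to0$ uniformly in $s$ and $z$. We may
therefore pass to the limit in \eqref{eq:traj}, and $W$ solves
\eqref{eq:mf}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Take $L=2$, all spaces equal to $\mathbb{R}$, all schedules equal to $1$,
and
\begin{gather*}
\phi_1(w,x)=w,\qquad\phi_2(w,b,h)=w,\qquad\sw_1(\Delta,w,x)=-\Delta,\\
\sH_1(\Delta,w,b,g,h)=w\min(1,|g|+|h|).
\end{gather*}
Let all other maps vanish. Let $P_1$ be the standard Gaussian law, and
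start from $w_1=b_2=0$ and $w_2=\omega_1$. Assumptions
\ref{as:xi}--\ref{as:init} hold. Since $H_1=H_2=0$, the MF limit is
constant in time.

Let $n$ be large, $I=[2\log n,\infty)$ and $q=P_1(I)$, so that
$\exp(-3\log^2n)\le q\le1/2$. With $\eta=n^{-0.501}$, define
\[
\nu_1=(1-\eta/2)P_1+(\eta/2)P_1(\,\cdot\mid I),\qquad
\nu_0=\frac{P_1-q\nu_1}{1-q}.
\]
Both are probability measures, since $q\nu_1\le(q+\eta/2)P_1\le P_1$.
Both satisfy $|\int F\,d\nu-\int F\,dP_1|\le\eta$ whenever $|F|\le1$.
With probability $q$ draw all $n$ labels i.i.d.\ from $\nu_1$, and
otherwise draw them i.i.d.\ from $\nu_0$. Each label has law $P_1$, and
its conditional law given the earlier ones is a mixture of $\nu_0$ and
$\nu_1$. So Assumption \ref{as:sampling} holds.

Under $\nu_1^{\otimes n}$, with probability tending to one, at least
$\eta n/4$ labels lie in $I$ and $|\sum_jC_1(j)|\ge1$. For the second
claim, condition on which labels come from the component $P_1$ of
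$\nu_1$. With probability tending to one there are at least $n/2$ of
them, and the sum then has a density bounded by $(\pi n)^{-1/2}$. So both
properties hold on an event of probability at least $q/2$.

On this event the network has $|H_2|\ge1/n$ at all times, because its
second layer does not move. For a neuron $j$ with label in $I$, the
numbers $u_k=1/n+\mathbf{w}_1(k,j)$ therefore satisfy
\[
u_0=\frac1n,\qquad u_{k+1}\ge u_k+\frac{2\log n}{n}\min(1,u_k).
\]
Since $(1+2n^{-1}\log n)^n\ge n$, we get $u_n\ge1$, and so
$\mathbf{w}_1(n,j)\ge1/2$. Hence
\[
\Prob\Big(\mathscr{D}_1(W,\bW)\ge\tfrac14n^{-0.2505}\Big)\ge q/2 .
\]
For $\delta=q/8$, the threshold in \eqref{eq:NP} is $O(n^{-c_1}\log n)$
and its right side is $q/4+o(q)$. Thus \eqref{eq:NP} fails for large $n$
when $c_1>0.2505$.
\end{proof}

\begin{thebibliography}{MMN18}

\bibitem[AOY19]{AOY} D.~Ara\'ujo, R.~I.~Oliveira and D.~Yukimura,
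\emph{A mean-field limit for certain deep neural networks},
arXiv:1906.00193 (2019).

\bibitem[BCC11]{BCC} F.~Bolley, J.~A.~Ca\~nizo and J.~A.~Carrillo,
\emph{Stochastic mean-field limit: non-Lipschitz forces and swarming},
Math. Models Methods Appl. Sci. \textbf{21} (2011); arXiv:1009.5166.

\bibitem[CB18]{CB} L.~Chizat and F.~Bach,
\emph{On the global convergence of gradient descent for
over-parameterized models using optimal transport}, NeurIPS (2018).

\bibitem[Chi25]{Ch} L.~Chizat,
\emph{The hidden width of deep ResNets: tight error bounds and phase
diagram}, arXiv:2509.10167 (2025).

\bibitem[MMN18]{MMN} S.~Mei, A.~Montanari and P.-M.~Nguyen,
\emph{A mean field view of the landscape of two-layer neural networks},
Proc. Natl. Acad. Sci. USA \textbf{115} (2018); arXiv:1804.06561.

\bibitem[Ngu19]{Ng} P.-M.~Nguyen,
\emph{Mean field limit of the learning dynamics of multilayer neural
networks}, arXiv:1902.02880 (2019).

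\bibitem[NP23]{NP} P.-M.~Nguyen and H.~T.~Pham,
\emph{A rigorous framework for the mean field limit of multilayer neural
networks}, Math. Stat. Learn. \textbf{6} (2023), 201--357;
arXiv:2001.11443. Section numbers refer to the arXiv version.

\bibitem[Pin94]{Pin} I.~Pinelis,
\emph{Optimum bounds for the distributions of martingales in Banach
spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem[PN21]{PN} H.~T.~Pham and P.-M.~Nguyen,
\emph{Limiting fluctuation and trajectorial stability of multilayer
neural networks with mean field training}, NeurIPS (2021);
arXiv:2110.15954.

\bibitem[Rio09]{Rio} E.~Rio,
\emph{Moment inequalities for sums of dependent random variables under
projective conditions}, J. Theoret. Probab. \textbf{22} (2009), 146--163.

\bibitem[SS19]{SS} J.~Sirignano and K.~Spiliopoulos,
\emph{Mean field analysis of deep neural networks},
arXiv:1903.04440 (2019).

\bibitem[Szn91]{Sz} A.-S.~Sznitman,
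\emph{Topics in propagation of chaos}, \'Ecole d'\'Et\'e de
Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math. 1464,
Springer (1991), 165--251.

\end{thebibliography}
\end{document}
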